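\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pn}[1]{\left( #1 \right)}
\DeclareMathOperator{\out}{OUT}
\DeclareMathOperator{\inn}{IN}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\title{A Simpler Analysis of Personalized PageRank to a Target Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The personalized PageRanks from all nodes to one target can be estimated by
pushing score backwards from the target. Lofgren and Goel showed that on any
graph with $n$ nodes and $m$ edges, for a uniformly random target and teleport
probability $\alpha$, a Fibonacci heap implementation of this method reaches
additive error $\epsilon$ in expected time
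$O\pn{\frac{1}{\alpha\epsilon}\pn{\frac mn+\log n}}$. The known proofs of this
time bound first compare the state of the algorithm with the true PageRank
values.

We give a proof of the time bound in which PageRank does not appear. We add up
the runs for all $n$ targets and look at the node that pushes the most. Its
total $M$ satisfies $M\le\alpha+(1-\alpha)M$, and the bound follows. We also
prove Lofgren and Goel's bound for a fixed target without dividing the run into
stages. That argument improves the expected time for a uniformly random target
to $O\pn{\frac{m+n\log n}{\alpha}\ln\pn{1+\frac{1}{n\epsilon}}}$. Throughout,
$0<\alpha,\epsilon<1$ and arithmetic has unit cost.
\end{abstract}

\section{Note on Related Work}
The push method analyzed here is due to Andersen et al.~\cite{abchmt}. It was
found independently by Lofgren and Goel \cite{lg}, whose priority queue version
we use. Our Theorems \ref{thm:correct} and \ref{thm:average} are Theorems 1 and
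2 of \cite{lg}, and together they form the main result of that paper. The short
proof of Theorem \ref{thm:correct} is theirs, rewritten with vectors. What we
contribute is the proof of Theorem \ref{thm:average}, and the count of pops at
each node in Theorem \ref{thm:param} with its corollary.

\section{Introduction}
Start a random walk at a node $u$, and before each step halt it with
probability $\alpha$. The personalized PageRank $\pi(u,v)$ is the probability
that it halts at $v$. Fixing $v$ and estimating $\pi(u,v)$ for every $u$ tells
us where the PageRank of $v$ comes from, which is useful, for example, in
detecting link spam \cite{abchmt}.

The standard method places an amount $\alpha$ of score on $v$. Whenever a node
holds more than $\alpha\epsilon$ of score that it has not yet passed on, it may
be \emph{popped}, and it then sends a discounted share of that score to each
in-neighbor. To bound the running time we must count pops. The usual way is to
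prove that the score of $u$ never exceeds $\pi(u,v)$, deduce a count for each
target, and add these counts using the normalization of PageRank.

Our observation is that the first step is unnecessary if we add over the
targets before estimating anything. Let $M$ be the largest amount popped at any
one node, in total over all $n$ targets. That node receives $\alpha$ in the one
run where it is the target, and it receives at most $(1-\alpha)M$ from its
out-neighbors. No more can be popped than was received, so
$M\le\alpha+(1-\alpha)M$, that is, $M\le1$. Hence the $n$ runs together pop
each node fewer than $\frac1{\alpha\epsilon}$ times.

The paper is organized around the following results. The time bounds are for
the Fibonacci heap implementation in the cost model of Section
\ref{sec:prelim}.
\begin{itemize}
\item Section \ref{sec:error} proves that the output has error less than
$\epsilon$ at every node.
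\item Section \ref{sec:average} gives the argument above in full. For any graph
and a uniformly random target it yields expected time
$O\pn{\frac1{\alpha\epsilon}\pn{\frac mn+\log n}}$.
\item Section \ref{sec:param} shows that for any target $v$, popping the
largest priority first pops a node $u$ at most
$\frac2\alpha\ln\pn{1+\frac{\pi(u,v)}\epsilon}$ times. This gives the
parameterized bound of \cite{lg} and the improved average bound stated in the
abstract.
\end{itemize}

\section{Related Work}
The proof of the average bound in \cite{lg} uses, without a separate proof,
the fact that the total priority accumulated at $u$ is at most $\pi(u,v)$.
Later treatments \cite{wwwy,survey,bjtwy,bj} rely on the invariant of Andersen
et al.~\cite{abchmt}, which in the notation of Section \ref{sec:algorithm}
reads
\[
  \pi(u,v)=q(u)+\frac1\alpha\sum_{w}\pi(u,w)\,p(w).
\]
The invariant is checked by induction on the pops and gives
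$q(u)\le\pi(u,v)$. One then bounds the pops for each target and sums using
$\sum_v\pi(u,v)=1$. This is the simplest complete proof that we know of in the
literature; see \cite[Section 3.1.3]{bjtwy} for a recent account.

Our tools are old. Examining a linear inequality at its largest coordinate is
the discrete maximum principle, which \cite{lg} applies to the error. The
resulting error bound is the residual bound familiar from value iteration
\cite{wb}. A count of pushes from a unit budget also appears in the analysis of
forward push by Andersen, Chung and Lang \cite{acl}, where the budget belongs
to a whole run. Here each node has a unit budget shared among all runs. We have
not seen the average bound derived in this way.

For a fixed target, \cite{lg} obtains logarithmic dependence on $1/\epsilon$ by
cutting the run into stages in which the threshold halves. Thorup and Wang
\cite{tw} also work with halving thresholds. For constant $\alpha$ and relative
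error, Bertram et al.~\cite{freeze} modify the algorithm by freezing nodes, so
that each is pushed $O(\log n)$ times. Our Theorem \ref{thm:param} concerns
additive error and uses neither stages nor freezing.

\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ have $n\ge2$ nodes and $m$ directed edges, where an undirected
edge counts as two directed ones. Write $\out(u)$ and $\inn(u)$ for the
out-neighbors and in-neighbors of $u$, and fix $\alpha,\epsilon\in(0,1)$. Let
$P(u,w)=1/\abs{\out(u)}$ if $(u,w)\in E$, and $P(u,w)=0$ otherwise. A dead end
has a zero row. This matches the convention of \cite{lg} that a walk leaving a
dead end is lost to an artificial sink.

Inequalities between vectors are coordinatewise, $e_v$ is the indicator vector
of $v$, and $\norm{x}=\max_u\abs{x(u)}$. The matrix $P$ is nonnegative with row
sums at most $1$, so $\norm{Px}\le\norm x$. Inside $O(\cdot)$, $\log x$ means
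$\max(1,\ln x)$.

As in \cite{lg}, an arithmetic operation, a dictionary access, or reading one
out-degree or in-neighbor takes constant time, and the priority queue is a
Fibonacci heap. The only outside result we use is its cost \cite{ft}: starting
from an empty heap that never holds more than $n$ items, insert, find-max and
increase-key take $O(1)$ amortized time, and delete-max takes $O(\log n)$
amortized time.

\section{A Recurrence for Personalized PageRank}
Write $\pi_v(u)=\pi(u,v)$. Summing over the length of the walk gives
$\pi_v=\sum_{k\ge0}\alpha(1-\alpha)^kP^ke_v$. Separating the term $k=0$ gives
the well-known recurrence \cite{jw}
\begin{equation}\label{eq:pi}
  \pi_v=\alpha e_v+(1-\alpha)P\pi_v .
\end{equation}

\section{The Priority Queue Algorithm}\label{sec:algorithm}
Algorithm \ref{alg:push} keeps a score $s(u)$, which is everything $u$ has
received, and a priority $p(u)\ge0$, which is the part not yet popped. Both are
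stored sparsely with default value $0$, and the queue holds the nodes of
positive priority.\footnote{The listing in \cite{lg} clears $p(w)$ after the
inner loop. The order matters only if $w$ has a self-loop. In that case
clearing afterwards would erase the priority that $w$ sends to itself, whereas
the analysis in \cite{lg} assumes that it is kept.}

\begin{algorithm}[ht]
\caption{Backward push to the target $v$.}\label{alg:push}
\begin{algorithmic}
\State $s(v)\gets\alpha$;\quad $p(v)\gets\alpha$
\While{some priority exceeds $\alpha\epsilon$}
  \State pop a node $w$ of largest priority;\quad $r\gets p(w)$;\quad $p(w)\gets0$
  \For{$u\in\inn(w)$}
    \State add $(1-\alpha)P(u,w)\,r$ to both $s(u)$ and $p(u)$
  \EndFor
\EndWhile
\State \Return $s$
\end{algorithmic}
\end{algorithm}

A pop of $w$, including its inner loop, costs $O(\abs{\inn(w)}+\log n)$
amortized time. Every run has at least one pop, which absorbs the constant cost
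of starting and stopping.

Let $q=s-p$, so that $q(w)$ is the total amount popped at $w$ so far. A node's
score consists of its initial score and its share of what has been popped at
its out-neighbors. So between iterations,
\begin{equation}\label{eq:s}
  0\le q\le s=\alpha e_v+(1-\alpha)Pq .
\end{equation}

\subsection{Error Analysis}\label{sec:error}
\begin{thm}[Correctness]\label{thm:correct}
Between iterations, $\norm{\pi_v-s}\le\frac{1-\alpha}{\alpha}\norm p$. In
particular, the output satisfies $\abs{\pi(u,v)-s(u)}<\epsilon$ for every $u$.
\end{thm}
\begin{proof}
Subtracting \eqref{eq:s} from \eqref{eq:pi} gives
$\pi_v-s=(1-\alpha)P(\pi_v-s+p)$. Therefore
$\norm{\pi_v-s}\le(1-\alpha)\pn{\norm{\pi_v-s}+\norm p}$, which rearranges to
the first claim. When the algorithm stops, $\norm p\le\alpha\epsilon$.
\end{proof}

\subsection{Average Running Time}\label{sec:average}
\begin{thm}\label{thm:average}
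On any graph, Algorithm \ref{alg:push} halts for every target. If the target is
uniformly random in $V$, its expected running time is
$O\pn{\frac1{\alpha\epsilon}\pn{\frac mn+\log n}}$.
\end{thm}
\begin{proof}
Take the $n$ runs, one for each target, and cut each off after at most $T$
pops. Let $Q$ be the sum of their vectors $q$. Adding \eqref{eq:s} over the
runs gives
\[
  Q\le\alpha\mathbf 1+(1-\alpha)PQ,
  \qquad\text{so}\qquad
  \norm Q\le\alpha+(1-\alpha)\norm Q,
  \qquad\text{so}\qquad
  \norm Q\le1 .
\]
Each pop of $u$ contributes more than $\alpha\epsilon$ to $Q(u)$, so $u$ is
popped fewer than $\frac1{\alpha\epsilon}$ times in all. As $T$ is arbitrary,
every run halts, and the $n$ runs together cost
$O\pn{\frac1{\alpha\epsilon}\sum_u(\abs{\inn(u)}+\log n)}
=O\pn{\frac{m+n\log n}{\alpha\epsilon}}$. Divide by $n$.
\end{proof}

This completes the proof of the main result. Neither proof depends on which
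node above the threshold is popped. So we also recover the remark in \cite{lg}
that the heap can be replaced by a list of those nodes, which gives expected
time $O\pn{\frac1{\alpha\epsilon}\pn{1+\frac mn}}$.

\medskip\noindent\textbf{Comparison with the earlier proof.}
The earlier proof is already short, but it depends on the one-sided estimate
$q\le\pi_v$. Theorem \ref{thm:correct} is no substitute for that estimate,
since an error of $\epsilon$ per target adds up to $n\epsilon$. A separate
induction or invariant is therefore used. The proof above removes that lemma,
the count for each target, and the normalization $\sum_v\pi(u,v)\le1$. Its only
ingredient is \eqref{eq:s}, which restates the update rule and is needed for
correctness anyway.

\subsection{Parameterized Running Time}\label{sec:param}
For a fixed target, \cite{lg} measures the size of the problem by
\[
  D_v(x)=\sum_{u:\,\pi(u,v)>x}\pn{\abs{\inn(u)}+\log n}.
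\]
This quantity is defined through $\pi$, so here we do compare $q$ with $\pi_v$.
In place of stages, we show that each pop of a node makes geometric progress at
that same node.

\begin{thm}\label{thm:param}
On any graph and for any target $v$, Algorithm \ref{alg:push} pops a node $u$
only if $\pi(u,v)>\alpha\epsilon$, and pops it at most
$\frac2\alpha\ln\pn{1+\frac{\pi(u,v)}{\epsilon}}$ times. Its running time is
therefore
\[
  O\pn{\frac{D_v(\alpha\epsilon)}{\alpha}\ln\pn{1+\frac1\epsilon}}.
\]
\end{thm}
\begin{proof}
By \eqref{eq:pi} and \eqref{eq:s}, $q\le\pi_v$ implies $s\le\pi_v$. Initially
$q=0$, and a pop of $u$ changes $q$ only by raising $q(u)$ to the value that
$s(u)$ had just before. So $q\le s\le\pi_v$ throughout. In particular, a popped
node has $\alpha\epsilon<p(u)\le s(u)\le\pi(u,v)$.

Fix $u$ and let $g=\pi(u,v)-q(u)\ge0$. This gap changes only when $u$ is
popped, and then it drops by $r=\norm p$. Just before that pop, Theorem
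\ref{thm:correct} gives
\[
  g=\pi(u,v)-s(u)+p(u)\le\frac{1-\alpha}{\alpha}\,r+r=\frac r\alpha .
\]
Also $\epsilon<r/\alpha$, so $r\ge\frac\alpha2(g+\epsilon)$. Thus each pop of
$u$ multiplies $g+\epsilon$ by at most $1-\frac\alpha2\le e^{-\alpha/2}$. After
$k$ pops of $u$,
\[
  \epsilon\le g+\epsilon\le e^{-\alpha k/2}\pn{\pi(u,v)+\epsilon},
\]
which is the stated count. For the running time, use $\pi(u,v)\le1$ and add up
the costs of the pops.
\end{proof}

Since $\ln\pn{1+\frac1\epsilon}=O\pn{\log\frac1{\alpha\epsilon}}$, this implies
the bound
$O\pn{\frac{D_v(\alpha\epsilon)}{\alpha}\log\frac1{\alpha\epsilon}}$ of
\cite[Theorem 3]{lg}. It can also be averaged.

\begin{cor}\label{cor:average}
On any graph, for a uniformly random target, the expected running time of
Algorithm \ref{alg:push} is
\[
  O\pn{\frac{m+n\log n}{\alpha}\ln\pn{1+\frac1{n\epsilon}}}.
\]
\end{cor}
\begin{proof}
For fixed $u$, the values $\pi(u,v)$ are probabilities of disjoint events, so
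their mean over $v$ is at most $\frac1n$. By Theorem \ref{thm:param} and the
concavity of $\ln$, the expected number of pops of $u$ is at most
$\frac2\alpha\ln\pn{1+\frac1{n\epsilon}}$. Multiply by the cost of a pop and
sum over $u$.
\end{proof}

Because $\ln(1+x)\le x$, this bound is never worse than that of Theorem
\ref{thm:average}, and it is asymptotically better when $n\epsilon\to0$. For
example, at $\epsilon=\frac1{n\log n}$ it is
$O\pn{\frac{m+n\log n}{\alpha}\log\log n}$, while Theorem \ref{thm:average} has
$\log n$ in place of $\log\log n$.

\subsection{Extension to Weighted Graphs}
Given positive edge weights, let $P(u,w)$ be the weight of $(u,w)$ divided by
the total weight leaving $u$, and assume that these totals are stored with the
graph. Our proofs used only that $P$ is nonnegative, is supported on $E$, and
has row sums at most $1$. All four results therefore hold for weighted graphs
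with the same proofs.

\end{document}
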